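\documentclass[aps,floats]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{Markov spin models for the generation of Ising images: \\
sharp time horizons with respect to the number of pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Markov spin models for image generation, the $N$ pixels are flipped independently up to a horizon $T$, where each keeps a correlation $\lambda^T$ with its initial value. The exact backward dynamics is then started from uniform noise. The examples solved by Monthus are reproduced exactly at every horizon. For Markov random fields with bounded degree, bounded interactions and an extensive local $k$-spin correlation, we prove instead that a small total variation error requires $T \geq \frac{\ln N}{4k \ln (1/\lambda)}-O(1)$. For square windows of the planar Ising ferromagnet, in a pure phase or in the symmetric mixture of the two phases, we find the horizon in the whole phase diagram. The error falls from one to zero in a bounded time window around $\kappa \frac{\ln N}{\ln (1/\lambda)}$, with (i) $\kappa=1/8$ in zero field above the critical temperature, (ii) $\kappa=7/16$ at the critical point, (iii) $\kappa=1/4$ everywhere else. The corresponding exponents for the convergence of the forward dynamics are $1/4$, $7/16$ and $1/2$. Half of the forward mixing time is thus necessary and sufficient away from the critical point, while all of it is needed at the critical point.
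\end{abstract}

\maketitle

\section{Introduction}

A generative Markov model turns images into noise during a time $T$ and then reverses this evolution \cite{sohl,austin}. Even when the backward generator is known exactly, one approximation remains: the backward dynamics starts from pure noise, which the forward dynamics has not quite reached. It is then natural to ask how fast the horizon $T$ has to grow with the number $N$ of pixels.

For black-and-white images, Monthus \cite{monthus} has written the generated distribution at finite horizon. She has analyzed it, together with the associated large deviations, for one image, for two images of equal weights, and for the microcanonical Curie-Weiss model. In these three cases a symmetry makes the generated distribution exact for every $T$. The present paper determines what becomes of this property for images with local interactions.

The usual convergence guarantees bound the generation error by the distance between the forward solution and the noise \cite{chenying,kumar}. For arbitrary spin data, this gives the sufficient condition $N\lambda^{2T} \ll 1$, where $\lambda$ is the relaxation factor of one pixel. For continuous diffusions, there are also lower bounds on the forward mixing time \cite{bresar}, studies of shortened horizons \cite{franzese}, and proofs that the backward dynamics partly forgets its starting point \cite{strasman}. In statistical physics, the relevant scale is often taken to be the speciation time, at which $\lambda^{-2t}$ reaches the largest eigenvalue of the data covariance \cite{biroli,takahashi}. The training of diffusion models on critical data is studied in \cite{delbono}. To our knowledge, matching upper and lower bounds on the horizon for the generated distribution itself were not available for any interacting lattice model.

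We obtain such bounds for the planar Ising model. The error is small exactly when $\lambda^T \ll N^{-\kappa}$, where in zero field $\kappa=1/8$, $7/16$, $1/4$ above, at and below the critical temperature. For the symmetric Gibbs state, the speciation criterion gives instead $0$, $7/16$, $1/2$, so it predicts the horizon only at the critical point.

The question also belongs to the theory of disordered systems. The noise acts on the image as an external field \cite{ambrogioni}, so the generated distribution is a \emph{disorder-averaged} random-field Ising measure. For Gaussian fields in a box of side $L$, the measure at \emph{fixed} disorder separates from the pure one at field strength $L^{-1}$ \cite{hao}. At the critical point, the strength $L^{-7/8}$ is the threshold for the boundary influence \cite{dhx}. At that strength, the averaged continuum limit is absolutely continuous with respect to the pure one \cite{bowditch}. The scale $L^{-7/8}$ therefore comes from these works. What is proved here is the total variation threshold of the averaged lattice measure, for $\pm$ fields, at every temperature: it is $L^{-1/4}$ above, $L^{-7/8}$ at, and $L^{-1/2}$ below the critical temperature.

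Section \ref{sec_general} defines the generation error and states the result for Ising images. Section \ref{sec_lower} gives a lower bound for data with a local Markov property, and section \ref{sec_upper} gives upper bounds for ferromagnets. These bounds match away from the critical point, as shown in section \ref{sec_off}. The critical point needs another argument, given in section \ref{sec_critical}. Section \ref{sec_conclusions} contains the conclusions, and an Appendix proves a low-temperature estimate.

\section{Generation error of Markov spin models with a finite horizon}
\label{sec_general}

This section fixes the notation, states the main theorem, and lists the known results on which the proofs rely.

\subsection{Generated distribution as an average over random fields}

The image $\sigma \in \{\pm 1\}^N$ is drawn from a distribution $P$, whose averages are written $\langle \cdot \rangle$. We fix $\lambda \in (0,1)$ and set
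\begin{equation}
\rho = \lambda^T = \tanh \mu , \qquad T \geq 1 .
\end{equation}
The horizon $T$ is an integer in discrete time and a real number in continuous time. In both cases the forward propagator of \cite{monthus} from $\sigma$ to $S$ is $2^{-N}\prod_x (1+\rho S_x \sigma_x)$. The forward solution is thus $P_T=fP_*$, where $P_*=2^{-N}$ is the uniform distribution and
\begin{equation}
f(S) = \Big\langle \prod_x (1+\rho S_x \sigma_x) \Big\rangle = \sum_{A} \rho^{|A|} \langle \sigma_A \rangle S_A , \qquad \sigma_A = \prod_{x \in A} \sigma_x .
\label{f}
\end{equation}
By Bayes' formula, the exact backward dynamics started at $S$ ends with the distribution
\begin{equation}
P^S(\sigma) = \frac{P(\sigma)\prod_x (1+\rho S_x \sigma_x)}{f(S)} \ \propto \ P(\sigma)\, e^{\mu \sum_x S_x \sigma_x} ,
\label{posterior}
\end{equation}
whose averages are written $\langle \cdot \rangle_S$. With $\E$ denoting the average over uniform $S$, the generated distribution, called $B_0^{Gene}$ in \cite{monthus}, is
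\begin{equation}
B(\sigma) = \E P^S(\sigma) = P(\sigma) g(\sigma), \qquad
g(\sigma) = \E \, \frac{\prod_x (1+\rho S_x \sigma_x)}{f(S)} .
\label{generated}
\end{equation}

\subsection{Generation error $\Delta$ and forward distance $\Delta^F$}

We study the total variation distances
\begin{equation}
\Delta = \frac12 \sum_\sigma |B(\sigma)-P(\sigma)| , \qquad
\Delta^F = \frac12 \sum_S |P_*(S)-P_T(S)| .
\end{equation}
The backward dynamics maps $P_*$ to $B$ and $P_T$ to $P$, so $\Delta \leq \Delta^F$.

The function $g$ is invariant under every isometry of the hypercube that preserves $P$, and $\langle g \rangle =1$. Hence $\Delta=0$ for all $T$ when $P$ is uniform on one orbit of a group of isometries. This covers the examples of \cite{monthus}. Two images are exchanged by flipping the pixels where they differ. The Curie-Weiss energy shell is an orbit of the permutations and of the global flip.

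\subsection{Main result for the planar Ising model}

Consider the Ising model on $\mathbb Z^2$ with formal weight $\exp(\beta \sum_{x \sim y} \sigma_x \sigma_y + h \sum_x \sigma_x)$ and $\beta>0$. Its Gibbs state is unique unless $h=0$ and $\beta>\beta_c$. In the latter case we take the plus state $P^+$, the minus state $P^-$, or the mixture $(P^++P^-)/2$. The data distribution $P$ is the marginal of this state on a square window $\Lambda$ of $N=L^2$ pixels. The letters $c,C$ denote positive constants that depend only on $(\beta,h,\lambda)$ and may change from line to line.

\medskip
\noindent{\bf Theorem.} {\it For all $L \geq 1$ and $T \geq 1$, the following bounds hold in terms of $z=\lambda^T N^{\kappa}$:}
\begin{align}
&\text{(i) } h=0,\ \beta<\beta_c : && \kappa = 1/8 , && 1-Ce^{-cz^8} \leq \Delta \leq Cz^4 , \label{thm1}\\
&\text{(ii) } h=0,\ \beta=\beta_c : && \kappa = 7/16 , && 1-Cz^{-2/7} \leq \Delta \leq Cz^2 , \label{thm2}\\
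&\text{(iii) } h \neq 0 \text{ or } \beta>\beta_c : && \kappa = 1/4 , && 1-Ce^{-cz^2} \leq \Delta \leq Cz^2 . \label{thm3}
\end{align}
{\it Moreover $\Delta^F \to 0$ if $\lambda^T N^{\kappa_F} \to 0$, and $\Delta^F \to 1$ if $\lambda^T N^{\kappa_F} \to \infty$, where $\kappa_F=1/4$, $7/16$, $1/2$ in the cases (i), (ii), (iii).}
\medskip

Since $C$ can be enlarged, it is enough to prove the upper bounds for small $z$ and the lower bounds for large $z$. Small $z$ forces $\rho$ to be small, and large $z$ forces $L$ to be large.

\subsection{Known properties of Ising ferromagnets}

By a \emph{zero-field ferromagnet} we mean the marginal on the pixels of a finite Ising model with nonnegative pair couplings and no field, or a limit of such marginals. This includes the cases (i) and (ii). We then write $G_{xy}=\langle \sigma_x \sigma_y \rangle$ for the $N \times N$ correlation matrix and $\chi = \max_x \sum_y G_{xy} \geq 1$ for the susceptibility. Lattice distances $|x-y|$ are in the sup norm.

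(a) In arbitrary fields, nondecreasing functions of the spins are positively correlated, and their means increase with the fields and with the boundary spins (FKG). In zero field, the correlations $\langle \sigma_A \rangle$ are nonnegative and increase with the couplings (Griffiths). See \cite{fv}.

(b) When all fields are nonnegative, the covariance of two spins is nonincreasing in each field \cite{ghs}.

(c) In zero field, the mean of any product of spins is at most the corresponding moment of the centered Gaussian vector of covariance $G$ \cite{newman75}.

(d) On any finite graph with nonnegative couplings, the covariance of two spins in arbitrary real fields is at most their correlation in zero field (Ding, Song and Sun \cite{dss}).

(e) On $\mathbb Z^d$ with $\beta<\beta_c$, the susceptibility is bounded uniformly in the window \cite{abf}.

(f) On $\mathbb Z^2$ at $\beta_c$, the ratio of $G_{xy}$ to $(1+|x-y|)^{-1/4}$ lies between two positive constants. In the associated random-cluster model, the probability that $[-r,r]^2$ is connected to the complement of $[-2r,2r]^2$ is at most $1-c$. This is uniform in $r \geq 1$ and in the boundary conditions of the annulus \cite{dhn}.

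\section{Lower bound on the horizon for data with a local Markov property}
\label{sec_lower}

In this section $P$ need not be ferromagnetic. Let $A_1,\dots,A_n$ be disjoint blocks of $k$ pixels. We assume that, given the spins outside their union, the blocks are independent under $P$, with conditional distributions $p_j \geq \eta>0$. This holds for pairwise non-adjacent blocks in any Markov random field with bounded degree and bounded interactions, as in Besag's coding method \cite{besag}.

\subsection{Local observables that estimate the initial noise without bias}

A function of one spin has the form $q=u+v\sigma_x$. Define the linear operator
\begin{equation}
{\cal D}_x (u+v\sigma_x) = u \sigma_x + \rho^2 v .
\end{equation}
It does not increase the sup norm $|u|+|v|$, and it satisfies
\begin{align}
\sum_{\sigma_x} (1+\rho S_x \sigma_x)\, {\cal D}_x q &= 2(\rho S_x u+\rho^2 v) = \rho S_x \sum_{\sigma_x} (1+\rho S_x \sigma_x)\, q , \label{id1}\\
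\sum_{\sigma_x} {\cal D}_x q &= 2 \rho^2 v = \rho^2 \sum_{\sigma_x} \sigma_x\, q . \label{id2}
\end{align}
To each block we attach the following observable of the image alone:
\begin{equation}
Y_j(\sigma) = \frac{1}{p_j} \Big( \prod_{x \in A_j} {\cal D}_x \Big) p_j , \qquad |Y_j| \leq \frac1\eta .
\end{equation}
Under $P^S$ the blocks are still conditionally independent, with distributions proportional to $p_j \prod_{x \in A_j}(1+\rho S_x \sigma_x)$. Applying Eqs. \ref{id1} and \ref{id2} to each pixel of $A_j$ gives the conditional means
\begin{equation}
\langle Y_j \,|\, \text{outside spins} \rangle_S = \rho^k S_{A_j} , \qquad
\langle Y_j - \rho^{2k} \sigma_{A_j} \,|\, \text{outside spins} \rangle = 0 .
\label{means}
\end{equation}
The first mean does not depend on the outside spins, so no information on the long-range behavior of $P^S$ will be needed.

\subsection{Large deviations of their sum for generated images and for true images}

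Let $Y=\sum_j Y_j$. Under uniform noise, the $S_{A_j}$ are independent fair signs. Hoeffding's lemma, applied conditionally on $S$ and on the outside spins, gives
\begin{equation}
\E \langle e^{tY} \rangle_S \leq e^{nt^2/(2\eta^2)} \cosh^n (t\rho^k) \leq e^{nt^2/\eta^2} .
\end{equation}
Under $P$, the variables $Y_j-\rho^{2k}\sigma_{A_j}$ are conditionally independent, centered, and bounded by $2/\eta$. For $u>0$ we thus have
\begin{equation}
B( |Y| \geq u ) \leq 2e^{-\eta^2u^2/(4n)} , \qquad
P\Big( \Big| Y-\rho^{2k}\sum_j \sigma_{A_j} \Big| \geq u \Big) \leq 2e^{-\eta^2u^2/(8n)} .
\end{equation}
We insert these bounds into $1-\Delta \leq B(|Y| \geq u)+P(|Y|<u)$, with $u=\alpha \rho^{2k} n/2$ and $\alpha>0$.

The forward distance is treated with $\sum_j S_{A_j}$ in place of $Y$ and with $u=\alpha\rho^k n/2$. The terms are independent fair signs under $P_*$. In the forward dynamics started at $\sigma$, they are independent signs of means $\rho^k \sigma_{A_j}$. This proves the following statement.

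\medskip
\noindent{\bf Proposition 1.} {\it Under the assumption of this section, for all $\alpha>0$ and all $T$,}
\begin{align}
1-\Delta &\leq P\Big( \Big|\sum_j \sigma_{A_j}\Big| < \alpha n \Big) + 4 \exp\Big( -\frac{\eta^2\alpha^2}{32}\, n \lambda^{4kT} \Big) , \label{lower}\\
1-\Delta^F &\leq P\Big( \Big|\sum_j \sigma_{A_j}\Big| < \alpha n \Big) + 4 \exp\Big( -\frac{\alpha^2}{8}\, n \lambda^{2kT} \Big) . \label{lowerF}
\end{align}

\subsection{Discussion}

We say that the data have an extensive local $k$-spin correlation if the first term of Eq. \ref{lower} tends to zero, for fixed $\alpha,\eta$ and for $n$ proportional to $N$. An error $\Delta \leq 1/2$ then requires
\begin{equation}
T \geq \frac{\ln N}{4k \ln (1/\lambda)} - O(1) .
\end{equation}
The coefficient $1/(4k)$ is optimal for every $k$. Take independent blocks with distribution $2^{-k}(1+a\sigma_A)$, where $0<a<1$. Eq. \ref{generated} factorizes, and each block contributes $(1-a\rho^{2k}\sigma_A)/(1-a^2\rho^{2k})$ to $g$. This factor has mean one and variance $O(\rho^{4k})$. Hence $4\Delta^2 \leq \langle g^2 \rangle -1 \to 0$ when $N\rho^{4k} \to 0$.

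\section{Upper bounds on the horizon from the effect of a single spin flip}
\label{sec_upper}

In this section we bound the variation of $\ln g$ under one flip and deduce a bound on the relative entropy. Let $\sigma^x$ be the image $\sigma$ flipped at $x$. We call $F$ \emph{$\epsilon$-Lipschitz} if $|F(\sigma^x)-F(\sigma)| \leq 2\epsilon$ for all $x$ and $\sigma$.

\subsection{Exact cavity formula for arbitrary data}

Let $m_x(S)$ be the mean of $\sigma_x$ in Eq. \ref{posterior} when the field at $x$ is removed. Then $f(S)=f_x(S)(1+\rho S_x m_x(S))$, where neither $f_x$ nor $m_x$ depends on $S_x$. In Eq. \ref{generated}, the average over $S_x$ is
\begin{equation}
\frac12 \sum_{S_x} \frac{1+\rho S_x \sigma_x}{1+\rho S_x m_x} = \frac{1-\rho^2 \sigma_x m_x}{1-\rho^2 m_x^2} .
\end{equation}
In terms of the probability distribution $\nu_\sigma(S) \propto e^{\mu \sum_y S_y \sigma_y}/f(S)$, it follows that
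\begin{equation}
\frac{g(\sigma^x)}{g(\sigma)} = \sum_S \nu_\sigma(S)\, \frac{1+\rho^2 \sigma_x m_x(S)}{1-\rho^2 \sigma_x m_x(S)} .
\label{cavity}
\end{equation}
Since $|m_x| \leq 1$, we obtain for every $P$ that
\begin{equation}
\ln g \ \text{ is $\epsilon$-Lipschitz with } \ \epsilon = \arctanh (\rho^2) .
\label{lip2}
\end{equation}

\subsection{Additional cancellation for zero-field ferromagnets}

Let $P$ be a zero-field ferromagnet with $\rho^2\chi \leq 1/4$. Then $\rho \leq 1/2$ and $\mu \leq \rho/(1-\rho^2) \leq 4\rho/3$. Integrating the covariance bounds (a) and (d) over the fields gives
\begin{equation}
|m_x(S)-m_x(S')| \leq 2\mu \sum_y G_{xy} {\bf 1}_{S_y \neq S'_y} .
\label{mlip}
\end{equation}
Let $\nu_0 \propto 1/f$. As $f$ is even and $m_x$ is odd, $m_x$ has mean zero under $\nu_0$.

We compare $\nu_\sigma$ with $\nu_0$ by Dobrushin's method \cite{dobrushin}. Given the other coordinates, the mean of $S_y$ under $\nu_\sigma$ is $\tanh[\mu\sigma_y-\arctanh(\rho m_y(S))]$. Under $\nu_0$, the term $\mu \sigma_y$ is absent. Run the two heat-bath chains together, updating the same uniformly chosen site with the optimal coupling. Any stationary distribution of the pair $(S,S')$ is a coupling of $\nu_\sigma$ and $\nu_0$.

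By stationarity, the probability $\pi_y$ that $S_y \neq S'_y$ equals half the expected absolute difference between the two conditional means. With Eq. \ref{mlip}, the maximum $\pi=\max_y \pi_y$ therefore satisfies
\begin{equation}
\pi \leq \frac{\mu}{2} + \frac{\rho \mu \chi}{1-\rho^2}\, \pi \leq \frac{\mu}{2}+\frac49\, \pi .
\end{equation}
Thus $\pi \leq \mu$. By Eq. \ref{mlip} again, the mean of $m_x$ under $\nu_\sigma$ is at most $2\mu^2\chi$ in absolute value. Using $\frac{1+s}{1-s}=1+2s+\frac{2s^2}{1-s}$ in Eq. \ref{cavity}, we find
\begin{equation}
\frac{g(\sigma^x)}{g(\sigma)} \leq 1+4\rho^2\mu^2\chi+\frac{2\rho^4}{1-\rho^2} \leq 1+10\rho^4\chi .
\end{equation}
The same bound holds with $\sigma$ and $\sigma^x$ exchanged, so
\begin{equation}
\ln g \ \text{ is $\epsilon$-Lipschitz with } \ \epsilon = 5\rho^4\chi .
\label{lip4}
\end{equation}

\subsection{Relative entropy in terms of the generating function of the magnetization}

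Consider a distribution with the FKG property. Write $\bar X = X-\langle X \rangle$, $M=\sum_x \sigma_x$ and $\Psi(t)=\ln \langle e^{t \bar M} \rangle$. If $F$ is $\epsilon$-Lipschitz, the two functions $X_\pm=\epsilon M \pm F$ are nondecreasing, a decomposition used by Newman \cite{newman80}. From $e^s \geq 1+s$ and FKG,
\begin{equation}
\langle e^{2\epsilon \bar M} \rangle \geq \langle e^{\bar X_+}(1+\bar X_-) \rangle \geq \langle e^{\bar X_+} \rangle , \qquad
\langle e^{-2\epsilon \bar M} \rangle \geq \langle e^{-\bar X_-}(1-\bar X_+) \rangle \geq \langle e^{-\bar X_-} \rangle .
\end{equation}
Since $F=(X_+-X_-)/2$, the Cauchy-Schwarz inequality yields
\begin{equation}
\ln \langle e^{\bar F} \rangle \leq \frac{\Psi(2\epsilon)+\Psi(-2\epsilon)}{2} .
\label{comparison}
\end{equation}
For $F=\ln g$, the normalization $\langle g \rangle=1$ identifies the left side as a relative entropy:
\begin{equation}
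\ln \langle e^{\bar F} \rangle = -\langle \ln g \rangle = \KL(P\|B) .
\label{kl}
\end{equation}
It controls the error through the Pinsker and Bretagnolle-Huber inequalities \cite{tsybakov},
\begin{equation}
2\Delta^2 \leq \KL(P\|B) , \qquad 1-\Delta \geq \tfrac12 e^{-\KL(P\|B)} .
\label{pinsker}
\end{equation}
For a zero-field ferromagnet, $\Psi''(t)$ is the variance of $M$ in the field $t$. It is at most $N\chi$ by (d), so $\Psi(t) \leq N\chi t^2/2$. Together with Eq. \ref{lip4}, this proves the following statement.

\medskip
\noindent{\bf Proposition 2.} {\it For every zero-field ferromagnet, on any graph, and every $T$ with $\lambda^{2T}\chi \leq 1/4$,}
\begin{equation}
\KL(P\|B) \leq 50\, N \chi^3 \lambda^{8T} .
\label{upper}
\end{equation}

\subsection{Corresponding bounds for the forward distance}

By Eq. \ref{f} and the Cauchy-Schwarz inequality, for every $P$,
\begin{equation}
1+4(\Delta^F)^2 \leq \E f^2 = \sum_A \rho^{2|A|} \langle \sigma_A \rangle^2 \leq (1+\rho^2)^N .
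\label{forward1}
\end{equation}
For a zero-field ferromagnet, let $\phi,\phi'$ be independent centered Gaussian vectors of covariance $G$, and suppose that $s=\rho^4 \Tr G^2 \leq 1/2$. The series expansion of the mean of $e^{\rho^2 \phi \cdot \phi'}$ consists of squared Gaussian moments with positive coefficients. By (a) and (c), its terms with distinct indices already dominate the sum in Eq. \ref{forward1}. Therefore
\begin{equation}
\E f^2 \leq \det (1-\rho^4G^2)^{-1/2} \leq (1-s)^{-1/2} \leq 1+s .
\end{equation}
This implies the bound
\begin{equation}
\Delta^F \leq \rho^2 \sqrt{2 \Tr G^2} ,
\label{forward2}
\end{equation}
which holds trivially when $s>1/2$.

\section{Analysis of Ising images away from the critical point}
\label{sec_off}

In this section the two kinds of bounds are combined to prove the cases (i) and (iii) of the Theorem.

\subsection{Zero field above the critical temperature: $\kappa=1/8$}

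The susceptibility is bounded by (e), so Eqs. \ref{pinsker} and \ref{upper} give the upper bound of Eq. \ref{thm1}.

For the lower bound, take as blocks $n \geq cN$ disjoint and pairwise non-adjacent edges, all of whose neighbors lie in $\Lambda$. In a large box with free boundary conditions, let $\langle \cdot \rangle'$ refer to the model in which the couplings of these edges are removed. Expanding $e^{\beta\sigma_{A}}=\cosh\beta+\sigma_A \sinh\beta$ and using (a) gives
\begin{equation}
\big\langle e^{-\beta \sum_j \sigma_{A_j}} \big\rangle = \frac{1}{\big\langle e^{\beta \sum_j \sigma_{A_j}} \big\rangle'} \leq (\cosh \beta)^{-n} .
\end{equation}
This passes to the infinite-volume limit. For $\alpha=(\ln\cosh\beta)/(2\beta)$, Markov's inequality then gives
\begin{equation}
P\Big( \sum_j \sigma_{A_j}<\alpha n \Big) \leq (\cosh\beta)^{-n/2} .
\end{equation}
Proposition 1 with $k=2$ yields
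\begin{equation}
1-\Delta \leq 5e^{-cN\rho^8} , \qquad 1-\Delta^F \leq 5e^{-cN\rho^4} .
\end{equation}
Finally $\Tr G^2 \leq N\chi$, so Eq. \ref{forward2} gives $\Delta^F \leq C\rho^2\sqrt N$. This proves case (i), including $\kappa_F=1/4$.

\subsection{Nonzero field or low temperature: $\kappa=1/4$}

By symmetry we may assume $h \geq 0$. We first treat the unique state when $h>0$ and the plus state when $h=0$. Both have the FKG property and a magnetization $m>0$ per site. We claim that
\begin{equation}
\Psi(t) \leq CNt^2 \quad \text{for } |t| \leq t_0 , \qquad
t_0 = \begin{cases} h/2 & \text{if } h>0, \\ c/L & \text{if } h=0,\ \beta>\beta_c . \end{cases}
\label{psi}
\end{equation}
The second case is proved in Appendix \ref{app}. For the first, work in a large free box with a uniform field $h'>0$. By (b), $\langle \sigma_x \rangle$ is concave in $h'$. It takes values in $[0,1]$, so its derivative $\sum_y {\rm Cov}(\sigma_x,\sigma_y)$ is at most $1/h'$. After tilting by $e^{tM}$ with $|t| \leq h/2$, all fields are at least $h/2$. By (a) and (b), we get $\Psi''(t) \leq 2N/h$, which passes to the limit.

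Eqs. \ref{lip2}, \ref{comparison}, \ref{kl} and \ref{psi} now give
\begin{equation}
\KL(P\|B) \leq CN\rho^4 \qquad \text{whenever } 2\arctanh(\rho^2) \leq t_0 .
\label{upper4}
\end{equation}
The condition holds for small $z$, because $z^2=\rho^2L$. This proves the upper bound of Eq. \ref{thm3}.

For the lower bound, take as blocks the $n \geq cN$ interior sites of one checkerboard sublattice. Apply Eq. \ref{comparison} to $F=-t\sum_j \sigma_{A_j}$ with $0<t \leq t_0/2$. This gives
\begin{equation}
P\Big( \sum_j \sigma_{A_j}<\frac{mn}{2} \Big) \leq e^{-tmn/2+CNt^2} .
\end{equation}
For a suitable $t$, the right side is at most $e^{-cN}$ if $h>0$, and at most $Ce^{-cL}$ if $h=0$. Proposition 1 with $k=1$ yields
\begin{equation}
1-\Delta \leq Ce^{-cL}+4e^{-cN\rho^4} , \qquad 1-\Delta^F \leq Ce^{-cL}+4e^{-cN\rho^2} .
\label{lower4}
\end{equation}
As $z^2 \leq L$, the first inequality gives the lower bound of Eq. \ref{thm3}. The second one and Eq. \ref{forward1} give $\kappa_F=1/2$.

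It remains to consider $P=(P^++P^-)/2$. Its function $\ln g$ satisfies Eq. \ref{lip2} and is even, so it has the same distribution under $P$ as under $P^+$. We can thus evaluate Eq. \ref{kl} under $P^+$, and Eq. \ref{upper4} follows as before. The variable $|\sum_j \sigma_{A_j}|$ is also even, so Eq. \ref{lower4} is unchanged. This completes case (iii).

\subsection{Discussion}

The same estimates give the order of the large deviations at fixed horizon. Suppose that $h \neq 0$, or that $h=0$ and $\beta<\beta_c$. For all $T$ and $L$ above some constant, the second inequality of Eq. \ref{pinsker} and the bounds above give
\begin{equation}
\tfrac12\, e^{-CN\lambda^{T/\kappa}} \ \leq \ \sum_\sigma \min\big(P(\sigma),B(\sigma)\big) \ \leq \ 5\, e^{-cN\lambda^{T/\kappa}} .
\label{ld}
\end{equation}
The common mass of true and generated images is thus exponentially small in $N$. Its rate is of order $\lambda^{4T}$ in a field and of order $\lambda^{8T}$ in zero field. Planarity was not used in these two regimes, so Eq. \ref{ld} and the values of $\kappa$ and $\kappa_F$ hold there for cubic windows of $\mathbb Z^d$ in every dimension.

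\section{Analysis of Ising images at the critical point}
\label{sec_critical}

In this section $h=0$ and $\beta=\beta_c$. By (f) we have $\Tr G^2 \leq CL^{7/2}$, so Eq. \ref{forward2} gives
\begin{equation}
\Delta \leq \Delta^F \leq C\rho^2L^{7/4} = Cz^2 .
\end{equation}
Only the lower bound of Eq. \ref{thm2} remains, and it will also give $\kappa_F=7/16$. We show that generated images lose their critical correlations beyond the length
\begin{equation}
\xi = \lceil \rho^{-8/7} \rceil .
\end{equation}
Since $\rho \leq \lambda$, both $\rho$ and $\mu$ lie between $c\,\xi^{-7/8}$ and $C\xi^{-7/8}$.

\subsection{Influence of the boundary in the presence of the noise}

Extend $S$ to independent fair signs on $\mathbb Z^2$, and let $\Lambda_r(x)=x+[-r,r]^2$. Let $u_x^\pm(r)$ be the mean of $\sigma_x$ in $\Lambda_r(x)$, with fields $\mu S_y$ and with all outside spins frozen to $\pm1$. By (a), the intervals $[u_x^-(r),u_x^+(r)]$ shrink as $r$ grows, and they contain $\langle \sigma_x \rangle_S$ when $\Lambda_r(x) \subset \Lambda$. Using the flip symmetry, set
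\begin{equation}
\delta(r) = \E u_x^+(r) = -\E u_x^-(r) .
\end{equation}
For Gaussian fields, the exponential decay of $\delta$ on the scale $\xi$ is a theorem of Ding, Huang and Xia \cite{dhx}. We need a version for $\pm$ fields, but a power law is enough. We obtain it from the Aizenman-Wehr argument \cite{aw}, phrased with the surface tension of an annulus as in \cite{ap}. As in \cite{dhx}, property (d) transfers a zero-field estimate to arbitrary fields.

Let $Z^\pm$ be the partition functions of $\Lambda_{2r}(0)$ with fields $h_y=\mu S_y$ and boundary spins $\pm1$, and let $\Phi=\ln(Z^+/Z^-)$. Then
\begin{equation}
\partial_{h_y}\Phi = \langle \sigma_y \rangle^+-\langle \sigma_y \rangle^- \geq 0 .
\label{dphi}
\end{equation}
Now contract the outside of $\Lambda_{2r}(0)$ into one spin $\tau$, and the box $\Lambda_r(0)$ into one spin $\tau'$. Summing over the spins of the annulus gives a weight proportional to $e^{J\tau\tau'+a\tau+a'\tau'}$, where $J,a,a'$ depend only on the fields in the annulus.

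If the fields $-a$ and $-a'$ are added on $\tau$ and $\tau'$, their covariance becomes $\tanh J$. By (d), it is at most their zero-field correlation on the contracted graph. That correlation is the random-cluster probability that the annulus is crossed \cite{grimmett}, which is at most $1-c$ by (f). Hence $J \leq C$ for all $r$ and all fields.

When all fields in $\Lambda_r(0)$ tend to $\pm\infty$, the function $\Phi$ tends to $2a \pm 2J$. By Eq. \ref{dphi}, we thus have $|\Phi-2a| \leq C$. Since $a$ is independent of the signs in $\Lambda_r(0)$,
\begin{equation}
\sum_{y \in \Lambda_r(0)} \E [S_y \Phi] = \E \Big[ (\Phi-2a) \sum_{y \in \Lambda_r(0)} S_y \Big] \leq C(2r+1) .
\label{awupper}
\end{equation}
As a function of $h_y=s$, the right side of Eq. \ref{dphi} has the form
\begin{equation}
D_y(s) = \tanh(b_++s)-\tanh(b_-+s) = \frac{\sinh(b_+-b_-)}{\cosh(b_++s)\cosh(b_-+s)} ,
\end{equation}
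where $b_+ \geq b_-$ do not depend on $s$. Therefore $D_y(s) \geq e^{-4\mu}D_y(\mu S_y)$ for $|s| \leq \mu$. For $y \in \Lambda_r(0)$ we have $\Lambda_{2r}(0) \subset \Lambda_{3r}(y)$, so (a) gives $D_y(\mu S_y) \geq u_y^+(3r)-u_y^-(3r)$. Hence
\begin{equation}
\E[S_y\Phi] = \frac12\, \E \int_{-\mu}^{\mu} D_y(s)\,ds \geq 2\mu e^{-4\mu}\, \delta(3r) .
\end{equation}
We compare this with Eq. \ref{awupper}. Since $\delta$ is nonincreasing and at most one, we obtain for all $r \geq 1$
\begin{equation}
\delta(r) \leq \frac{C}{\mu r} \leq \frac{C\xi^{7/8}}{r} .
\label{delta}
\end{equation}

\subsection{Two-point correlation of the generated images}

Boundary spins act as fields. By (a) and (d), flipping $S_y$ therefore changes $u_x^\pm(\xi)$ by at most $2\mu G_{xy}$. The Efron-Stein inequality and (f) give
\begin{equation}
\Var u_x^\pm(\xi) \leq \mu^2 \sum_{y \in \Lambda_\xi(x)} G_{xy}^2 \leq C\xi^{-7/4}\xi^{3/2} = C\xi^{-1/4} .
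\end{equation}
Eq. \ref{delta} gives $\delta(\xi) \leq C\xi^{-1/8}$. The variable $U_x=\max_\pm |u_x^\pm(\xi)|$ thus satisfies
\begin{equation}
\E U_x^2 \leq C\xi^{-1/4} .
\label{U}
\end{equation}
Let $b$ be a square of side $\ell \geq \xi$ whose distance to the complement of $\Lambda$ exceeds $\ell$. We claim that for $x,y \in b$,
\begin{equation}
\E \langle \sigma_x\sigma_y \rangle_S \leq \frac{C\xi^{3/4}}{1+|x-y|} .
\label{twopoint}
\end{equation}

Suppose first that $|x-y|<4\xi$. By (d), we have $\langle \sigma_x\sigma_y \rangle_S \leq G_{xy}+U_xU_y$. By (f) and Eq. \ref{U}, the average is at most $C(1+|x-y|)^{-1/4}$, which implies Eq. \ref{twopoint}.

Suppose next that $|x-y| \geq 4\xi$, and let $r=\lfloor |x-y|/4 \rfloor \geq \xi$. Write $u_x^\pm(r)=v_x \pm d_x$, and likewise at $y$. Then
\begin{equation}
\E v_x=0 , \qquad \E d_x=\delta(r) , \qquad |v_x| \leq U_x , \qquad 0 \leq d_x \leq U_x .
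\end{equation}
The boxes $\Lambda_r(x)$ and $\Lambda_r(y)$ lie in $\Lambda$, and they are disjoint and non-adjacent. Given $S$ and the spins outside these boxes, $\sigma_x$ and $\sigma_y$ are independent. Their means lie within $d_x$ of $v_x$ and within $d_y$ of $v_y$. Consequently
\begin{equation}
\langle \sigma_x\sigma_y \rangle_S \leq v_xv_y+|v_x|d_y+d_x|v_y|+d_xd_y .
\end{equation}
The pairs $(v_x,d_x)$ and $(v_y,d_y)$ depend on disjoint sets of signs. The first term therefore has mean zero. By Eqs. \ref{delta} and \ref{U}, each other term has mean at most $\delta(r)\,\E U_x \leq C\xi^{3/4}/r$. This proves Eq. \ref{twopoint}.

For the magnetization $M_b=\sum_{x \in b}\sigma_x$ of the square, Eq. \ref{twopoint} and (f) give
\begin{equation}
\E \langle M_b^2 \rangle_S \leq C\xi^{3/4}\ell^3 , \qquad \langle M_b^2 \rangle \geq c\,\ell^{15/4} .
\label{blocks}
\end{equation}

\subsection{An observable that separates generated images from true images}

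The ratio $\xi/L$ is of order $z^{-8/7}$, so we may assume $L \geq 100\,\xi$. Let $\ell=\lceil \sqrt{L\xi} \rceil$. Place in $\Lambda$ a grid of $\lfloor L/\ell \rfloor^2$ squares of side $\ell$, and discard its outer ring. The $n \geq c(L/\ell)^2$ remaining squares satisfy Eq. \ref{blocks}. The observable $\Gamma=\sum_b M_b^2$ thus has $\langle \Gamma \rangle \geq cL^2\ell^{7/4}$.

For true images, the four-point case of (c) and the Cauchy-Schwarz inequality give
\begin{equation}
\langle \Gamma^2 \rangle-\langle \Gamma \rangle^2 \leq 2\sum_{b,b'} \Big( \sum_{x \in b,\, y \in b'} G_{xy} \Big)^2 \leq 2\ell^4 \Tr G^2 \leq C\ell^4L^{7/2} .
\end{equation}
We apply Chebyshev's inequality under $P$, and Markov's inequality with Eq. \ref{blocks} under $B$:
\begin{equation}
1-\Delta \leq P\Big(\Gamma<\frac{\langle \Gamma \rangle}{2}\Big)+B\Big(\Gamma \geq \frac{\langle \Gamma \rangle}{2}\Big)
\leq C\Big(\frac{\ell}{L}\Big)^{1/2}+C\Big(\frac{\xi}{\ell}\Big)^{3/4}
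\leq C\Big(\frac{\xi}{L}\Big)^{1/4} \leq Cz^{-2/7} .
\end{equation}
This proves case (ii) and completes the proof of the Theorem.

\section{Conclusions}
\label{sec_conclusions}

We have studied the error made when the exact backward dynamics of a Markov spin model is started from uniform noise at a finite horizon. This error vanishes for the examples of \cite{monthus}. For Markov random fields with an extensive local $k$-spin correlation, in the sense of section \ref{sec_lower}, it tends to one whenever $N\lambda^{4kT} \to \infty$. For planar Ising images, the horizon is $\kappa \ln N/\ln(1/\lambda)+O(1)$, with three regimes:

(i) In zero field at high temperature, generated images are detected through their nearest-neighbor correlations. One has $\kappa=1/8$, half of the forward exponent.

(ii) At the critical point, they are detected through their magnetization on scales larger than $\lambda^{-8T/7}$. One has $\kappa=7/16$, equal to the forward exponent.

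(iii) In a field or at low temperature, they are detected through a one-pixel bias. One has $\kappa=1/4$, again half of the forward exponent.

The forward exponent increases as the temperature is lowered in zero field, whereas the generation exponent is largest at the critical point.

We have not determined the limiting shape of $\Delta$ as a function of $z$, the crossover when $\beta-\beta_c$ tends to zero with $L$, or the zero-field exponents for $\beta \geq \beta_c$ in dimension $d \geq 3$. Learned generators and other initial noises also lie outside our results.

\appendix

\section{Generating function of the magnetization in the plus phase}
\label{app}

This Appendix proves Eq. \ref{psi} for the plus state on $\mathbb Z^2$ at any $\beta>\beta_c$.

\subsection{Approximation of a spin by local functions of independent variables}

In the Edwards-Sokal representation of $P^+$, the infinite cluster receives the sign $+$ and the finite clusters receive independent fair signs. The dual bond configuration is a subcritical random-cluster model, with exponentially decaying connectivities \cite{grimmett,abf}. By Theorem 1 of Harel and Spinka \cite{hs}, a subcritical random-cluster configuration is a function of independent variables, with a coding radius that has exponential tails. This means that each edge is determined by the variables within distance $r$ of it, except with probability $Ce^{-cr}$.

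We group these variables by sites and add one independent fair sign at each site. This gives independent variables $\zeta_x$. Each finite cluster receives the sign of its lexicographically first site.

Approximate $\sigma_x$ by the sign of its cluster if this cluster is contained in $\Lambda_r(x)$, and by $+1$ otherwise. An error requires a dual circuit of diameter at least $r$ around $x$, which has probability at most $Ce^{-cr}$. The approximation uses $O(r^2)$ edges. They are all determined by the $\zeta_y$ in $\Lambda_{3r}(x)$, except with probability $Cr^2e^{-cr}$.

Let $\sigma_x^{[r]}$ be the conditional mean of $\sigma_x$ given the $\zeta_y$ in $\Lambda_r(x)$. Since a conditional mean is the best mean-square approximation,
\begin{equation}
\big\langle (\sigma_x-\sigma_x^{[r]})^2 \big\rangle \leq Ce^{-cr} .
\label{approx}
\end{equation}

\subsection{Summation over the length scales}

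Let $r_k=2^k$ for $0 \leq k \leq K$, where $L<r_K \leq 2L$. Write $\sigma_x-m=\sum_{k=0}^K X_{x,k}$, where the $X_{x,k}$ are the successive increments of the martingale
\begin{equation}
m ,\quad \sigma_x^{[r_0]} ,\quad \dots ,\quad \sigma_x^{[r_{K-1}]} ,\quad \sigma_x .
\end{equation}
They are centered and bounded by $2$. By Eq. \ref{approx}, their variances are at most $Ce^{-c_0r_k}$ for some $c_0>0$. Hence, for every real $s$,
\begin{equation}
\ln \langle e^{sX_{x,k}} \rangle \leq Cs^2e^{2|s|-c_0r_k} .
\label{onesite}
\end{equation}
Split $\Lambda$ into the $9r_k^2$ residue classes modulo $3r_k$. Each class has at most $9N/r_k^2$ sites. Within a class the $X_{x,k}$ are independent: for $k<K$ they depend on disjoint boxes, and for $k=K$ the class has at most one site.

The weights $w_k=(1/r_k+r_k/L)/6$ have sum at most one. We apply H\"older's inequality with weight $w_k/(9r_k^2)$ for each class at scale $k$. With $s_k=9r_k^2t/w_k$, Eq. \ref{onesite} gives
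\begin{equation}
\Psi(t) \leq C\sum_{k=0}^K w_k \frac{N}{r_k^2}\, s_k^2\, e^{2|s_k|-c_0r_k} .
\end{equation}
The two terms of $w_k$ give $|s_k| \leq 54|t|r_k^3$ and $|s_k| \leq 54|t|Lr_k$. For $|t| \leq c_0/(216L)$, we use the first bound in the prefactor and the second one in the exponent:
\begin{equation}
\Psi(t) \leq CNt^2 \sum_{k \geq 0} r_k^4\, e^{-c_0r_k/2} \leq CNt^2 .
\end{equation}
This is Eq. \ref{psi}.

\end{document}
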